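# Learning Arbitrary Gaussian Mixtures in Polynomial Time from Two Samples per User

Claude

*Autonomous unpublished manuscript*

## Abstract

Each user in a population has one of $k$ hidden types, and each type is a $d$-dimensional Gaussian with its own unknown mean and covariance. With one data point per user, learning the population distribution is a classical problem with a statistical query lower bound of $d^{\Omega(k)}$. We prove that a second data point per user makes the problem solvable in polynomial time. Our algorithm learns the mixture, and the joint law of a user's two points, to total variation error $\varepsilon$ in time $\mathrm{poly}(d,k,1/\varepsilon,\log\kappa)$, where $\kappa$ bounds the means, the covariances and their inverses. It needs no separation, no lower bound on the weights, and no relation among the covariances. As a consequence, a new user's mean can be estimated from one point with nearly the Bayes risk. The algorithm recovers the subspace of functions spanned by the component densities along a decreasing sequence of noise levels. The main new ingredient is a self-correction procedure for this subspace, which prevents errors from compounding across levels.

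## 1 Introduction

We consider learning from many heterogeneous users, each of whom holds very little data. Duchi, Feldman, Hu and Talwar [DFHT22] showed that two points per user can be qualitatively better than one. When the noise is non-isotropic and user-dependent, single points may carry no information about the subspace containing the users' means. Given two points $x,x'$ per user, principal component analysis (PCA) of $\mathbb E[xx'^{\mathsf T}]$ recovers that subspace at the optimal rate.

One motivation for recovering the subspace is to improve each user's own estimate. The best such improvement comes from knowing the whole population distribution, and here the obstacle is computational. For example, suppose there are $k$ Gaussian types, each standard in all directions orthogonal to a hidden unit vector $u$. Along $u$, the types can be almost disjoint while their mixture matches $2k-1$ moments of $N(0,1)$. With one point per user, these "parallel pancakes" have statistical query complexity $d^{\Omega(k)}$ [DKS17], although polynomially many samples suffice information-theoretically.

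This example becomes easy with two points per user, because $\mathbb E[xx'^{\mathsf T}]$ is a positive multiple of $uu^{\mathsf T}$. For a general mixture, however, the same calculation only places the parameters in a $k$-dimensional subspace, and searching that subspace takes exponential time. The types may also overlap so heavily that their parameters cannot be estimated from polynomially many users. We show that two points nevertheless suffice to learn every Gaussian mixture in polynomial time.

### 1.1 Our contributions

**Arbitrary Gaussian mixtures.** Let $P_z=N(\mu_z,\Sigma_z)$ have weight $w_z$, for $z=1,\dots,k$. Define
$$\mathcal M_1=\sum_z w_zP_z,\qquad \mathcal M_2=\sum_z w_z\,P_z\otimes P_z .$$
From samples of $\mathcal M_2$, we compute a density evaluator and a sampler for both distributions in polynomial time (Theorem 3.1). The lower bound above shows that statistical query algorithms cannot do this with fewer points per user.

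**Individual means and linear models.** Given one point from a new user, we approximately sample from the Bayes predictive distribution of that user's next point. This gives a nearly Bayes-optimal estimate of the user's mean (Corollary 4.1). The main theorem also covers mixtures of linear models with type-specific Gaussian designs.

**A self-correction method.** We add noise to the data and remove it gradually, maintaining $k$ features whose span approximately contains the component densities. Each step enlarges the feature set and then compresses it with the estimator of [DFHT22]. Compression multiplies the error by a polynomial factor, so the direct analysis loses an exponential factor over all steps. We show how to reduce the error between compressions. The starting point is that a fractional power of a Gaussian density is a product of values of the same density at random affine images of the argument (Lemma 3.5).

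The degree of our polynomial is a very large absolute constant, and the output is not itself a Gaussian mixture. Unlike [DFHT22], we assume finitely many types and Gaussian noise.

### 1.2 Related Work

With one point per user, general Gaussian mixtures are learnable in polynomial time for fixed $k$ [MV10, BDJ+22]. Chen and Kalavasis [CK26] obtain time $d^{\mathrm{poly}(1/w_{\min})\log(1/\varepsilon)}$. For $d\ge\mathrm{poly}(k)$, a statistical query algorithm needs either $2^{d^{\Omega(1)}}$ queries or tolerance $d^{-\Omega(k)}$ [DKS17]. A polynomial-time algorithm would also solve worst-case lattice problems in quantum polynomial time [BRST21]. Bounds polynomial in both $d$ and $k$ were recently obtained for a common spherical covariance [DD26] and for mixtures of linear regressions with standard Gaussian design [CQW26].

Mixtures with grouped observations have been studied for identifiability and consistency [VS19, RVS20]. Kong et al. [KSS+20, KSKO20] learn separated mixtures of regressions in polynomial time using some users with $k^{\Omega(1)}$ points each. We know of no published algorithm for arbitrary Gaussian mixtures that achieves polynomial time with a constant number of points per user.

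Several of our ingredients have earlier sources. Two-sample PCA appears in [KSS+20, DFHT22], and its nonlinear form underlies spectral contrastive learning [HWGM21]. Alternating between enlarging and compressing a feature space is the idea behind implicit moment estimation [LL22, DK25]. Barycentric spanners were used to learn low-rank sequence models from conditional queries [KKMZ23, LM25], and noise schedules to learn Gaussian mixtures [CKS24]. We also use particle splitting (see [AV94]), sample compression [LW86], random self-reduction in the spirit of [BLR93], and a discrete Duhamel formula.

### 1.3 Paper Organization

Section 2 sets up the model and notation. Section 3 states the main theorem and the steps of the algorithm, and Section 4 gives applications. The appendices contain the remaining proofs.

## 2 Preliminaries

We write $|x|$ for the Euclidean norm and $\|\cdot\|_1$ for the total mass of the absolute value of a signed measure. We identify measures on $\mathbb R^d$ with their densities. For function spaces $V$ and $W$, the space $VW$ is the span of their pointwise products.

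**Model.** Users are independent draws from $\mathcal M_2$. The algorithm is given $d$, $k$, $\varepsilon\in(0,1)$ and $\kappa\ge2$ such that
$$|\mu_z|\le\kappa,\qquad \kappa^{-1}I\preceq\Sigma_z\preceq\kappa I\qquad\text{for all }z.$$
We count real arithmetic operations, including exponentials, logarithms, and uniform or Gaussian draws. An eigendecomposition counts as polynomially many operations. Every subroutine uses fresh users and fresh randomness.

**Parameters.** Let $C_0$ be a sufficiently large absolute constant, and set
$$K=\big\lceil C_0\max\{d,\log\kappa,k^3/\varepsilon^2\}\big\rceil,\qquad T=K^{100000},\qquad B=16k,$$
$$\eta=T^{-40},\quad \delta=T^{-2000},\quad \delta'=T^{-3000},\quad \zeta=T^{-8000},\quad L=T^{250},\quad S=T^3/\zeta^2 .$$
By the choice of $C_0$, the quantity $e^{-K/2}$ is smaller than every power of $1/T$ that appears below. A standard Gaussian vector in $\mathbb R^d$ has norm at most $K/2$ except with probability $e^{-K}$. A type is *heavy* if $w_z\ge1/K$.

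**Noise levels and paths.** For $t=0,\dots,T$, let $\tau_t=\exp(K^2(1-2t/T))$. Let $p_{z,t}$ be the density of $N(\mu_z,\Sigma_{z,t})$, where $\Sigma_{z,t}=\Sigma_z+\tau_tI$. When $t$ is clear, write $\|x\|_z=|\Sigma_{z,t}^{-1/2}x|$. The bounds on $\Sigma_z$ give
$$|\log p_{z,t}(\mu_z)|\le K^3,\qquad \|p_{z,T}-P_z\|_1\le e^{-K}.\tag{1}$$

A *path of level $t$* is a sequence $\omega=(y_0,\dots,y_t)$ in $\mathbb R^d$. Put $h_s=\tau_s-\tau_{s+1}$. To *lift* a point $y$ to level $t$, set $y_t=y$ and draw $y_s=y_{s+1}+N(0,h_sI)$ for $s=t-1,\dots,0$.

Let $\lambda_t$ be the lift of Lebesgue measure. The Gaussian kernel is symmetric, so $\lambda_{t+1}$ is also obtained from $\lambda_t$ by appending a *step* $y_{t+1}=y_t+N(0,h_tI)$. The probability measures $p_{z,t}(y_t)\lambda_t$ are consistent across levels, and we denote all of them by $\mathbb P_z$. By adding noise, we turn a user of type $z$ into two independent draws from $\mathbb P_z$.

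**Two standard tools.** For a Gaussian $p=N(\mu,\Sigma)$ and $|\rho|\le1$, let $\mathsf N_\rho\phi(x)$ be the mean of $\phi$ under $N(\mu+\rho(x-\mu),(1-\rho^2)\Sigma)$.

**Theorem 2.1** (Hypercontractivity [Nel73]). *If $q\ge2$ and $\rho^2\le1/(q-1)$, then $\|\mathsf N_\rho\phi\|_{L^q(p)}\le\|\phi\|_{L^2(p)}$.*

**Theorem 2.2** (Barycentric spanners [AK08]). *Given finitely many vectors, one can select in polynomial time a linearly independent subset such that every given vector is a combination of the selected ones with coefficients in $[-2,2]$.*

## 3 Learning the Mixture

**Theorem 3.1.** *There is an algorithm that uses $\mathrm{poly}(d,k,1/\varepsilon,\log\kappa)$ users and operations and, with probability at least $0.9$, outputs:*

1. *for $m=1,2$, a function $\hat p_m\ge0$ with $\|\hat p_m-\mathcal M_m\|_1\le\varepsilon$;*
2. *for $m=1,2$, a sampler whose law is within $\varepsilon$ of $\mathcal M_m$ in $\|\cdot\|_1$;*
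3. *a randomized map $x\mapsto\hat x'$ such that, for $x\sim\mathcal M_1$, the law of $(x,\hat x')$ is within $\varepsilon$ of $\mathcal M_2$ in $\|\cdot\|_1$.*

*Each output can be evaluated or run in expected time $\mathrm{poly}(d,k,1/\varepsilon,\log\kappa)$.*

We build a data structure, called a sketch, at each noise level. Appendix F derives the theorem from the last sketch.

### 3.1 Sketches

Let $f_0$ be the density of $N(0,\tau_0I)$, set to zero outside $\{|y|\le K\sqrt{\tau_0}\}$. Given functions $g_s$ from paths of level $s$ to $[0,L]$, define
$$f_s=f_{s-1}g_s,\qquad \Omega_s=\{f_s>0\},\qquad u_{z,s}(\omega)=p_{z,s}(y_s)/f_s(\omega)\quad(\omega\in\Omega_s).$$
The function $f_s$ serves as a common envelope for the components.

We compute integrals using a branching process. In one *run*, generation $0$ is a draw from $N(0,\tau_0I)$, kept if it lies in $\Omega_0$. Each particle of generation $s-1$ has $L$ slots. Each slot independently appends a step and keeps the resulting path with probability $g_s/L$. If a generation has more than $S$ particles, the run *aborts* and all later generations are empty.

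Let $\nu_s(E)$ be the expected number of particles of generation $s$ in the set $E$. Without the abort rule, this measure would be $f_s\lambda_s$.

**Definition 3.2.** A *sketch of level $t$* consists of $g_1,\dots,g_t$ and a map $G:\Omega_t\to\mathbb R^k$ with $|G|\le1$, such that for every heavy $z$:

- **(S1)** for all $s\le t$, we have $\|\nu_s\|_1\le1$ and $u_{z,s}\le B$ on $\Omega_s$;
- **(S2)** $\mathbb P_z(\Omega_t)\ge1-(t+1)\eta/(2T)$;
- **(S3)** there is $c_z\in\mathbb R^k$ with $|c_z|\le B$ and $|u_{z,t}-c_z^{\mathsf T}G|\le\delta$ everywhere on $\Omega_t$.

The algorithm never learns the vectors $c_z$. At level $0$ we have $|\log u_{z,0}|\le e^{-K}$ on $\Omega_0$, because $\tau_0=e^{K^2}$ and $\kappa\le e^K$. So a constant unit vector $G$ gives a sketch of level $0$.

From now on, fix a sketch of level $t$ and write $f=f_t$ and $u_z=u_{z,t}$. A procedure is *efficient* if it uses $T^{O(1)}$ users, operations and evaluations of the sketch. For $t<T$, define
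$$\Omega^+=\{(\omega,y_{t+1}):f(\omega)\ge e^{-K^4},\ |y_{t+1}-y_t|\le K\sqrt{h_t}\},\qquad v_z=\frac{p_{z,t+1}(y_{t+1})}{f(\omega)} .$$
The *proposals* of a run are obtained by appending one independent step to each particle of generation $t$ and keeping the results that lie in $\Omega^+$. Let $\nu^+$ be their mean measure. A run has at most $LS$ proposals.

**Lemma 3.3.** *The following hold for every heavy $z$, the last two when $t<T$.*

- *(a) We have $u_z\nu_t\le\mathbb P_z|_{\Omega_t}$, and the difference has mass at most $\zeta$.*
- *(b) Given $\omega\in\Omega_t$, we can efficiently toss a coin with heads probability $\frac{d\nu_t}{d(f\lambda_t)}(\omega)$.*
- *(c) We have $\mathbb P_z(\Omega^+)\ge\mathbb P_z(\Omega_t)-2e^{-K}$, and $v_z\le2B$ on $\Omega^+$. Part (a) also holds for $v_z,\nu^+,\Omega^+$.*
- *(d) If $E\subseteq\Omega^+$ and $\mathbb P_z(E)\ge\eta/T^3$, then a run has a proposal in $E$ with probability at least $\eta^2/(4T^8)$.*

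The envelope also reveals the shape of each component up to polynomial factors. This is why the running time depends only logarithmically on $\kappa$.

**Lemma 3.4.** *We can efficiently list $K^3$ ellipsoids such that, with probability at least $1-T^{-3}$, every heavy $z$ has a listed ellipsoid $\mathcal E_z$ with*
$$\{y:\|y-\mu_z\|_z\le K^3/2\}\subseteq\mathcal E_z\subseteq\{y:\|y-\mu_z\|_z\le K^{17}\}.$$

These lemmas are proved in Appendices A and B.

### 3.2 Fractional Powers of the Components

Fix $\sigma\in(0,1/24]$ and *anchors* $a,a'\in\mathbb R^d$. The numbers $\rho_{1,2}=(\sigma\pm\sqrt{2\sigma-\sigma^2})/2$ satisfy
$$\rho_1+\rho_2=\rho_1^2+\rho_2^2=\sigma .$$
Let $\Phi_1,\dots,\Phi_4$ be the four maps
$$x\mapsto\rho x+\frac{1-\rho}{2}(a+a')\pm\frac{\sqrt{(1-\rho)(1+3\rho)}}{2}(a-a'),\qquad\rho\in\{\rho_1,\rho_2\}.$$

**Lemma 3.5.** *Let $p$ be any Gaussian density. There is a constant $C=C(p,a,a',\sigma)>0$ such that*
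$$\prod_{l=1}^4p(\Phi_l(x))=C\,p(x)^{2\sigma}\qquad\text{for all }x.$$
*If $a,a'$ are independent draws from $p$, then $\mathbb E\,\phi(\Phi_l(x))=\mathsf N_\rho\phi(x)$, where $\rho$ is the coefficient of $x$ in $\Phi_l$.*

*Proof.* The coefficients of $x,a,a'$ sum to one, so we may change coordinates affinely and assume $p=N(0,I)$. By the parallelogram law,
$$\sum_l|\Phi_l(x)|^2=2(\rho_1^2+\rho_2^2)|x|^2+2\sum_{i=1}^2\rho_i(1-\rho_i)\,x^{\mathsf T}(a+a')+\text{const}=2\sigma|x|^2+\text{const}.$$
For random anchors, $\Phi_l(x)$ is Gaussian with mean $\rho x$. Its covariance is $\frac12[(1-\rho)^2+(1-\rho)(1+3\rho)]I=(1-\rho^2)I$. ∎

We take the two points of one user as anchors. By hypercontractivity, the points $\Phi_l(x)$ are likely to fall where the sketch is accurate, even when $x$ is far in the tail of that user's distribution. This leads to the following lemma, proved in Appendix C.

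**Lemma 3.6.** *Let $\beta\in(0,1]$. For each heavy $z$ there is a set $X_z\subseteq\Omega_t$, with $\nu_t(X_z)\le\eta^4$, such that the following holds. Given any $\omega_1,\dots,\omega_N\in\Omega_t$ with $N\le T^6$, we can efficiently compute a subspace $Y\subseteq\mathbb R^N$ of dimension at most $K^{60}$. If no $\omega_i$ lies in $X_z$, then with probability at least $1-5T^{-4}$, some vector in $Y$ is within $\eta$ of $(u_z(\omega_i)^\beta)_{i\le N}$ in every coordinate.*

### 3.3 Self-Correction

Lemma 3.6 evaluates the sketch at new paths. Calling it whenever we evaluate the next sketch would make the cost exponential in $t$. We therefore call it only during training, at a few nodes, and interpolate elsewhere.

**Lemma 3.7.** *Let $\Omega\subseteq\Omega^+$ have an efficient membership test. Let $W$ be spanned by $N\le T^{400}$ efficiently computable functions on $\Omega$. From the proposals of $NT^{10}/\eta^2$ runs, we can efficiently select at most $N$ nodes $\omega_i\in\Omega$, a set $\Omega'\subseteq\Omega$ and functions $\ell_i:\Omega'\to[-2,2]$ such that*
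$$\phi=\sum_i\phi(\omega_i)\,\ell_i\quad\text{on }\Omega',\qquad\text{for all }\phi\in W.$$
*With probability at least $1-T^{-5}$, every heavy $z$ has $\mathbb P_z(\Omega\setminus\Omega')\le\eta/T^3$. At a point of $\Omega$, membership in $\Omega'$ and the values $\ell_i$ are computed by linear algebra from the values of the spanning functions at that point.*

Our main technical lemma improves the error from $\delta$ to $\delta'$, at the price of more features.

**Lemma 3.8.** *Let $t<T$ and $n=T^{400}$. We can efficiently construct $\Omega^*\subseteq\Omega^+$ and $\Psi:\Omega^*\to[-2,2]^n$ such that, with probability at least $1-T^{-2}$, every heavy $z$ has a vector $b_z\in[-3B,3B]^n$ with*
$$\mathbb P_z(\Omega^+\setminus\Omega^*)\le2\eta/T^2,\qquad |v_z-b_z^{\mathsf T}\Psi|\le\delta'\ \text{ on }\Omega^* .$$
*Given $y_t$, $y_{t+1}$ and $f(\omega)$, we can test membership in $\Omega^*$ and compute $\Psi$ in $T^{O(1)}$ operations, with no further evaluation of the sketch.*

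The idea is as follows. Since $\log p_{z,t}$ is quadratic, the $T$-th root of $u_z/B$ is, on $\mathcal E_z$, very close to a function $\theta$ in a known space. We construct approximations $q_j\approx\theta^j$ one at a time, starting from $q_0=1$. Their *defects* $D_i=\theta q_{i-1}-q_i$ satisfy the telescoping identity
$$\theta^j=q_j+\sum_{i=1}^jD_i\,\theta^{j-i}.\tag{2}$$
The defects are small and lie in known spaces. Replacing $\theta^{j-i}$ by $q_{j-i}$ in (2) therefore gives an approximation, still in a known space, whose error is of second order. Appendices D and E contain the proofs.

### 3.4 Compression by PCA

It remains to reduce the number of features from $n$ to $k$. The covariance of the features depends on the type in an uncontrolled way, which is the situation the estimator of [DFHT22] is designed for.

**Proposition 3.9.** *With probability at least $1-2/T$, we can construct a sketch of level $T$ using $T^{O(1)}$ users and operations. Its functions can be evaluated in $T^{O(1)}$ operations.*

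*Proof.* We pass from level $t$ to level $t+1$. Apply Lemma 3.8, and set $\Psi=0$ outside $\Omega^*$. The two estimates below are averages of terms bounded by $T^{O(1)}$. By Hoeffding's inequality, they can be computed efficiently with total failure probability at most $T^{-2}$.

*Whitening.* Let $\Gamma=\int\Psi\Psi^{\mathsf T}d\nu^+$. From runs, compute $\hat\Gamma$ with $\Gamma+\zeta I\preceq\hat\Gamma\preceq\Gamma+3\zeta I$. Put $\psi=\hat\Gamma^{-1/2}\Psi$ and $a_z=\hat\Gamma^{1/2}b_z$, so that $a_z^{\mathsf T}\psi=b_z^{\mathsf T}\Psi$.

We have $|\psi|\le2\sqrt{n/\zeta}$ and $\int\psi\psi^{\mathsf T}d\nu^+\preceq I$. The latter implies $|\int\phi\psi\,d\nu^+|\le\|\phi\mathbf 1_{\Omega^*}\|_{L^2(\nu^+)}$ for every $\phi$. For heavy $z$, the vector
$$a_z-\int v_z\psi\,d\nu^+=\hat\Gamma^{-1/2}(\hat\Gamma-\Gamma)b_z+\int(b_z^{\mathsf T}\Psi-v_z)\psi\,d\nu^+$$
therefore has norm at most $9B\sqrt{n\zeta}+\delta'$. Let $m_z=\mathbb E_{\mathbb P_z}\psi$. Lemma 3.3(c) gives $\int v_z^2d\nu^+\le2B$ and $|m_z-\int v_z\psi\,d\nu^+|\le2\sqrt{n\zeta}$. Since $\sqrt{n\zeta}=T^{-3800}$,
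$$|a_z|\le\sqrt{2B}+2\delta',\qquad|a_z-m_z|\le2\delta'.$$

*PCA.* For the two paths $\omega,\omega'$ of one user,
$$A=\mathbb E[\psi(\omega)\psi(\omega')^{\mathsf T}]=\sum_{z=1}^kw_zm_zm_z^{\mathsf T}$$
has rank at most $k$. Compute a symmetric estimate $\hat A$ with spectral error at most $\delta'^2/(2K)$. Let the columns of $U$ be its top $k$ orthonormal eigenvectors.

By Weyl's inequality, every unit vector $x$ orthogonal to these columns has $x^{\mathsf T}Ax\le\delta'^2/K$. Hence $|x^{\mathsf T}m_z|\le\delta'$ for heavy $z$, and $|a_z-UU^{\mathsf T}a_z|\le3\delta'$.

*The new sketch.* Let $F=U^{\mathsf T}\psi$ and $\Omega_{t+1}=\{\omega\in\Omega^*:|\psi(\omega)|\le L\}$. Define
$$g_{t+1}=\frac{1+|F|}{1+\sqrt k}\,\mathbf 1_{\Omega_{t+1}},\qquad G=\frac{F}{1+|F|},\qquad c_z=(1+\sqrt k)\,U^{\mathsf T}a_z .$$
Then $g_{t+1}\le L$ and $|c_z|\le12k$. On $\Omega_{t+1}$,
$$|u_{z,t+1}-c_z^{\mathsf T}G|=\frac{|v_z-a_z^{\mathsf T}UU^{\mathsf T}\psi|}{g_{t+1}}\le(1+\sqrt k)(1+3L)\delta'\le\delta .$$
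This proves (S3), and also $u_{z,t+1}\le12k+\delta\le B$. Since $\|\nu^+\|_1\le1$ and $\int|F|^2d\nu^+\le k$, we have $\|\nu_{t+1}\|_1\le\int g_{t+1}d\nu^+\le1$. This proves (S1).

For (S2), Markov's inequality gives $\nu^+(|\psi|>L)\le n/L^2$. The $\mathbb P_z$-mass lost at this level is thus at most
$$2e^{-K}+2\eta/T^2+2Bn/L^2+\zeta\le\eta/(2T).$$

*Cost.* Evaluating $f_{t+1}$ and the new $G$ takes one evaluation of $f_t$ and $T^{O(1)}$ further operations. Evaluation costs therefore add over the levels. A union bound over the $T$ levels completes the proof. ∎

## 4 Individual Means and Linear Models

The posterior mean $\mathbb E[\mu_z\mid x]$ minimizes the mean squared error for a user's mean, even among estimators that know the mixture. We can nearly match it.

**Corollary 4.1.** *Suppose $|\mu_z|^2+\operatorname{tr}\Sigma_z\le\Lambda^2$ for all $z$, with $\Lambda$ known. In time $\mathrm{poly}(d,k,1/\varepsilon,\log\kappa)$, with probability at least $0.9$, we can learn a randomized estimator $\hat\mu$ such that a new user with type $z$ and data point $x$ satisfies*
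$$\mathbb E|\hat\mu(x)-\mu_z|^2\le\mathbb E\big|\mathbb E[\mu_z\mid x]-\mu_z\big|^2+\varepsilon\Lambda^2 .$$

*Proof.* Let $x'$ be a second point of the same user. Then $\mathbb E[\mu_z\mid x]=\mathbb E[x'\mid x]$, so the excess risk is $\mathbb E|\hat\mu(x)-\mathbb E[x'\mid x]|^2$.

Apply part 3 of Theorem 3.1 with accuracy $\gamma^2$. Let $\hat\mu(x)$ be the average of $\lceil\gamma^{-2}\rceil$ draws of $\hat x'$, each projected onto the centered ball of radius $\Lambda/\sqrt\gamma$. Projection contributes mean squared error at most $3\gamma\Lambda^2$, because $\mathbb E|x'|^4\le3\Lambda^4$. The error in the conditional law contributes at most $2\gamma\Lambda^2$, and averaging contributes at most $\gamma\Lambda^2$. The excess risk is at most three times their sum. Take $\gamma=\varepsilon/18$. ∎

For linear models, suppose each type has its own Gaussian design, regression vector, intercept and Gaussian noise variance. A labeled example is then Gaussian in $\mathbb R^{d+1}$ given its type. Theorem 3.1 learns the distribution from two examples per user, with running time polylogarithmic in the inverse noise level.

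## Appendix A. Proof of Lemma 3.3

**(a)** Let $Z_s$ be the sum of $u_{z,s}$ over generation $s$ of the process without the abort rule. Since $p_{z,s+1}*N(0,h_sI)=p_{z,s}$, the conditional mean of $Z_{s+1}$ is at most $Z_s$. The slots contribute independently and each contributes at most $B$, so the conditional variance is at most $BZ_s$. Hence
$$\mathbb EZ_t\le1,\qquad\mathbb EZ_t^2\le B(t+1).\tag{3}$$
By (S1), the run aborts before generation $t$ with probability at most $T/S$. Now $u_zf\lambda_t=\mathbb P_z|_{\Omega_t}$, so the missing mass is $\mathbb E[Z_t\mathbf 1_{\rm abort}]\le T\sqrt{T/S}=\zeta$.

**(b)** Index the potential particles of generation $t$ by slot sequences in $[L]^t$. Condition on particle $(1,\dots,1)$ being present with path $\omega$ in the process without aborts. All other slots still evolve according to the usual rule. Simulate them, and return heads if no generation before $t$ exceeds $S$, stopping as soon as one does. By symmetry among slot sequences, this coin has the required probability.

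**(c)** If $\omega\in\Omega_t$ and $\|y_t-\mu_z\|_z\le K$, then (1) gives $f\ge p_{z,t}(y_t)/B\ge e^{-K^4}$. Under $\mathbb P_z$ we have $y_t-y_{t+1}\sim N(0,h_tI)$. These two facts give the first claim.

Next, $\Sigma_{z,t+1}\preceq\Sigma_{z,t}\preceq(1+3K^2/T)\Sigma_{z,t+1}$. On $\Omega^+$, the last step has length at most $2K^2/\sqrt T$ in either Mahalanobis norm. Define the quadratic polynomial
$$\Delta_z=\log p_{z,t+1}(y_{t+1})-\log p_{z,t}(y_t),$$
so that $v_z=u_ze^{\Delta_z}$. On $\Omega^+$ we obtain
$$\begin{aligned}\|y_t-\mu_z\|_z\le K^{17}&\ \Longrightarrow\ |\Delta_z|\le T^{-1/4},\\ \|y_t-\mu_z\|_z\ge K^3/2&\ \Longrightarrow\ v_z\le e^{K^4+K^3-K^6/9}\le e^{-K}.\end{aligned}\tag{4}$$
Thus $v_z\le2B$. For the last claim, extend both measures in (a) by the conditional law of $y_{t+1}$ under $\mathbb P_z$, and restrict them to $\Omega^+$.

**(d)** Let $Z$ be the sum of $v_z$ over the proposals in $E$. By (c), $\mathbb EZ\ge\eta/(2T^3)$. One more step of the argument for (3) gives $\mathbb EZ^2\le B(t+3)\le T^2$. Now use $\Pr[Z>0]\ge(\mathbb EZ)^2/\mathbb EZ^2$. ∎

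## Appendix B. Proof of Lemma 3.4

Define a randomized function $\hat f(y)$ as follows. Lift $y$ to $\omega$. Return $f(\omega)$ if $\omega\in\Omega_t$ and the coin of Lemma 3.3(b) shows heads, and return $0$ otherwise. For heavy $z$ and $p=p_{z,t}$,
$$\int\mathbb E\hat f(y)\,dy\le1,\qquad\Pr_{y\sim p}[\hat f(y)=0]\le2\eta,\qquad\hat f(y)>0\ \Rightarrow\ \hat f(y)\ge p(y)/B.\tag{5}$$

**The procedure.** Draw $K^3$ users at noise level $t$, and let $\xi_i$ be the difference of the two points of user $i$. Then repeat the following $K^3$ times. Take a point $a$ at level $t$ from a fresh user, and draw each $s_i$ uniformly from $[-K^{-5},K^{-5}]$. Accept $i$ if
$$\hat f(a+s_i\xi_i)\ge\hat f(a)/(40B).$$
Let $\hat\Sigma$ be the sum of $\xi_i\xi_i^{\mathsf T}$ over accepted $i$, and list the ellipsoid $\{a+K^3\hat\Sigma^{1/2}x:|x|\le1\}$.

**Analysis.** Fix a heavy $z$. By standard concentration, except with probability $e^{-K/2}$, there are at least $K^2/2$ differences of type $z$, each has $\|\xi_i\|_z\le K$, and their outer products sum to at least $\Sigma_{z,t}$. Fix such differences and suppose $a\sim p$. By (5) and Markov's inequality, with probability at least $0.9$,
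$$\|a-\mu_z\|_z\le K,\qquad p(a)/B\le\hat f(a)\le20p(a).\tag{6}$$

If $\xi_i$ has type $z$, then $\|s_i\xi_i\|_z\le K^{-4}$. So the law of $a+s_i\xi_i$ is within $K^{-4}$ of $p$ in total variation, and $\hat f(a+s_i\xi_i)>0$ except with probability $K^{-4}+2\eta$. In that case (6) gives $\hat f(a+s_i\xi_i)\ge p(a)/(2B)$, and $i$ is accepted.

Now let $\xi_i$ be any difference with $\|\xi_i\|_z\ge K^{12}$. Put $\phi(y)=\xi_i^{\mathsf T}\Sigma_{z,t}^{-1}(y-\mu_z)/\|\xi_i\|_z$. If (6) holds and $i$ is accepted, then $|\phi(a)|\le K$ and $\hat f(a+s_i\xi_i)\ge p(a)/(40B^2)$. By Markov's inequality and the substitution $y=a+s_i\xi_i$, this has probability at most
$$40B^2\int\mathbb E\hat f(y)\,\Pr_{s_i}\big[\,\big|\phi(y)-s_i\|\xi_i\|_z\big|\le K\,\big]\,dy\le40B^2K^{-6}.$$

A union bound over $i$ shows that, with probability at least $1/2$, (6) holds and $\Sigma_{z,t}\preceq\hat\Sigma\preceq K^{27}\Sigma_{z,t}$. The listed ellipsoid is then as required. Each repetition thus succeeds for $z$ with probability at least $1/(2K)$, and the lemma follows. ∎

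## Appendix C. Proof of Lemma 3.6

**The procedure.** Set $\sigma=\beta/24$, and let $x_i$ be the endpoint of $\omega_i$. Draw $K^3$ users at noise level $t$. For each user, take the two points as anchors, lift each $\Phi_l(x_i)$ to a path $\omega_{il}$, and compute
$$H_i=f(\omega_i)^{-2\sigma}\prod_{l=1}^4f(\omega_{il}).$$
For each integer $\chi\in[-K^4,K^4]$, form an $N\times k^{48}$ matrix as follows. Call row $i$ *active* if $0<H_i\le B\eta^{-4}e^\chi$. An active row equals
$$H_i^{12}\,\big(G(\omega_{i1})\otimes\cdots\otimes G(\omega_{i4})\big)^{\otimes12},$$
and the other rows are zero. Let $Y$ be the span of the columns of all these matrices. Its dimension is at most $K^3(2K^4+1)k^{48}\le K^{60}$.

**The exceptional set.** Fix a heavy $z$ and let $p=p_{z,t}$. Call a path *good* if it lies in $\Omega_t$ and has $u_z\ge\eta$. Let $\pi(y)$ be the probability that a lift of $y$ is not good. By (S1), (S2) and Lemma 3.3(a),
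$$\mathbb E_p\pi^2\le\mathbb E_p\pi\le\eta+\eta+\zeta\le3\eta .$$
Let $E$ be the set of $x$ such that $\mathsf N_\rho\pi(x)>\eta^{1/4}$ for some $\rho\in\{\rho_1,\rho_2\}$. Since $\rho^2\le\sigma$, Theorem 2.1 applies with $q=1/\sigma=24/\beta$. Markov's inequality then gives
$$p(E)\le2\big(\sqrt{3\eta}/\eta^{1/4}\big)^{24/\beta}=2(3^{12}\eta^6)^{1/\beta}.$$
Define $X_z=\{\omega\in\Omega_t:y_t\in E,\ u_z(\omega)^\beta>\eta\}$. Since $u_z\nu_t\le\mathbb P_z$,
$$\nu_t(X_z)\le\eta^{-1/\beta}p(E)\le2(3^{12}\eta^5)^{1/\beta}\le\eta^4 .$$

**Active rows.** Consider the first user of type $z$. Except with probability $3e^{-K}$, this user exists and both anchors are within distance $K$ of $\mu_z$ in $\|\cdot\|_z$. Setting $x=\mu_z$ in Lemma 3.5 and using (1) gives $|\log C|<K^4$. Consider the matrix for $\chi=\lceil\log C\rceil$. Whenever $H_i>0$, Lemma 3.5 says
$$u_z(\omega_i)^{2\sigma}=\frac{H_i}{C}\prod_{l=1}^4u_z(\omega_{il}).\tag{7}$$

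Multiply the matrix by the vector $C^{-12}c_z^{\otimes48}$. In an active row, the result is the twelfth power of the right side of (7), with each of the 48 factors $u_z$ replaced by $c_z^{\mathsf T}G$. Both are at most $B$ in absolute value. By (S3), the result differs from $u_z(\omega_i)^\beta$ by at most
$$(eB\eta^{-4})^{12}\cdot48B^{47}\delta\le T\eta^{-48}\cdot\eta^{50}\le\eta .$$

**Inactive rows.** In an inactive row the result is zero, which is accurate enough unless $u_z(\omega_i)^\beta>\eta$. In that case $x_i\notin E$, because $\omega_i\notin X_z$. By the second part of Lemma 3.5, all four paths $\omega_{il}$ are then good except with probability $4\eta^{1/4}$. When they are good, (7) gives $0<H_i/C\le B\eta^{-4}$, so the row is active.

The total failure probability is at most $4N\eta^{1/4}+3e^{-K}\le5T^{-4}$. ∎

## Appendix D. Proof of Lemma 3.7

Let $\psi:\Omega\to\mathbb R^N$ be the vector of spanning functions. Apply Theorem 2.2 to its values at the proposals in $\Omega$, obtaining nodes $\omega_i$. Let $\Omega'$ be the set of $\omega\in\Omega$ for which $\psi(\omega)=\sum_i\ell_i(\omega)\psi(\omega_i)$ with all $|\ell_i(\omega)|\le2$. The interpolation formula follows by linearity, and no proposal lies in $\Omega\setminus\Omega'$.

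Let $n_0=NT^{10}/\eta^2$. A node is specified by a run and a position among that run's proposals. So there are at most $(n_0LS+1)^N$ specifications of the node set. Fix one, and condition on the at most $N$ runs that it involves. This determines $\Omega'$.

If $\mathbb P_z(\Omega\setminus\Omega')>\eta/T^3$ for some heavy $z$, then by Lemma 3.3(d), the other runs all miss $\Omega\setminus\Omega'$ with probability at most
$$\exp\big(-(n_0-N)\eta^2/(4T^8)\big)\le e^{-NT^2/8}.$$
A union bound over the specifications completes the proof. ∎

## Appendix E. Proof of Lemma 3.8

Compute the ellipsoids of Lemma 3.4. The spaces and sets constructed below are known to the algorithm and do not depend on $z$. The functions $\theta$, $q_j$ and $D_j$ depend on a heavy type $z$ and appear only in the analysis.

**The root.** Let $r=12401$ and $e_r(x)=\sum_{i\le r}x^i/i!$. Since $r$ is odd, for $|x|\le1/2$ we have
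$$(1-|x|^{r+1})e^x\le e_r(x)\le e^x .$$
On $\Omega^+$, define
$$\theta=\mathbf 1_{\mathcal E_z}(y_t)\,(Bf)^{-1/T}\,e_r\big(\log p_{z,t}(y_t)/T\big).$$
Let $\Theta$ be spanned by the products of $f^{-1/T}$, the indicator of a listed ellipsoid, and a monomial in $y_t$ of degree at most $2r$. This space has at most $T$ generators and contains $\theta$.

On $\mathcal E_z$ we have $|\log p_{z,t}|\le K^{35}\le\sqrt T$. Since $u_z\le B$, it follows that
$$0\le\theta\le1,\qquad\big|\theta^j-\mathbf 1_{\mathcal E_z}(u_z/B)^{j/T}\big|\le T^{-6000}\quad(1\le j\le T).\tag{8}$$

**The invariant.** We construct sets $\Omega^+=\Omega^{(0)}\supseteq\dots\supseteq\Omega^{(T)}$ and spaces $V_j$ with at most $T$ generators. For each heavy $z$, there will be $q_j\in V_j$ with
$$|q_j-\theta^j|\le T^{-33}\quad\text{on }\Omega^{(j)}.\tag{9}$$
Start with $V_0$ equal to the constants and $q_0=1$.

**Error reduction.** Suppose the construction has reached index $j$. For $1\le i\le j$, the defect $D_i=\theta q_{i-1}-q_i$ lies in $\mathcal D_i=\Theta V_{i-1}+V_i$, which has at most $2T^2$ generators. By (8) and (9), $|D_i|\le2T^{-33}$ on $\Omega^{(j)}$. For $j'\le j$, define
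$$W_{j',1}=V_{j'},\qquad W_{j',R+1}=V_{j'}+\sum_{i=1}^{j'}\mathcal D_i\,W_{j'-i,R}.$$
Increasing $R$ by one multiplies the bound on the number of generators by at most $T^4$. By (2), it multiplies the bound on the approximation error by at most $2T^{-32}$. Induction on $R$ gives:

> $(\ast)$ The space $W_{j',R}$ has at most $T^{4R-3}$ generators, and it contains a function within $T^{-31R}$ of $\theta^{j'}$ everywhere on $\Omega^{(j)}$.

**The next power.** Let $j<T$. By $(\ast)$, the space $\Theta W_{j,2}$ has at most $T^6$ generators. It contains a function $\phi$ with $|\phi-\theta^{j+1}|\le T^{-62}\le\eta$ on $\Omega^{(j)}$. Apply Lemma 3.7 to this space and $\Omega^{(j)}$, obtaining nodes $\omega_i$, functions $\ell_i$ and a set $\Omega^{(j+1)}$.

Remove the last step from each node, and apply Lemma 3.6 with $\beta=(j+1)/T$. Multiply the resulting space $Y$ coordinatewise by the indicator of each listed ellipsoid, and let $Y'$ be the sum of these spaces. Then $\dim Y'\le K^{63}\le T$. By (8), $Y'$ contains a vector $\gamma$ with $|\gamma_i-\theta^{j+1}(\omega_i)|\le2\eta$ for all $i$. Set
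$$V_{j+1}=\Big\{\sum_i\gamma'_i\ell_i:\gamma'\in Y'\Big\},\qquad q_{j+1}=\sum_i\gamma_i\ell_i .$$
On $\Omega^{(j+1)}$, the interpolation formula gives
$$|q_{j+1}-\theta^{j+1}|\le\sum_i|\ell_i|\,|\gamma_i-\phi(\omega_i)|+|\phi-\theta^{j+1}|\le6T^6\eta+\eta\le T^{-33}.$$
This restores (9).

The step uses at most $T^{16}/\eta^2\le\eta^{-3}$ runs to select the nodes. So the probability that some node comes from some $X_z$ is at most $k\eta$. In total, the step fails with probability at most $T^{-5}+k\eta+5kT^{-4}\le6kT^{-4}$.

**The next noise level.** By $(\ast)$ and (8), the space $W_{T,100}$ has at most $T^{397}$ generators and contains a function $\phi$ with
$$|\phi-\mathbf 1_{\mathcal E_z}u_z|\le2BT^{-3100}\quad\text{on }\Omega^{(T)}.$$
By (4) and Lemma 3.4, the function $\phi^*=\phi\,\mathbf 1_{\mathcal E_z}e_r(\Delta_z)$ is within $\delta'$ of $v_z$ on $\Omega^{(T)}$, both inside and outside $\mathcal E_z$.

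This function lies in the span of the products of $W_{T,100}$ with ellipsoid indicators and monomials of degree at most $2r$ in $(y_t,y_{t+1})$. That span has at most $n$ generators. Apply Lemma 3.7 to it and $\Omega^{(T)}$, and call the resulting set $\Omega^*$. Take $\Psi=(\ell_i)_i$ and $b_z=(\phi^*(\omega_i))_i$, both padded with zeros. Then $b_z^{\mathsf T}\Psi=\phi^*$ on $\Omega^*$, and the entries of $b_z$ are at most $2B+\delta'$ in absolute value.

We applied Lemma 3.7 a total of $T+1$ times, so the lost mass is at most $2\eta/T^2$. The failure probabilities sum to at most $T^{-2}$.

Finally, the generators of $\Theta$ are functions of $y_t$ and $f(\omega)$. Every later generator and membership test is obtained from earlier generators, monomials and ellipsoid indicators at the same path, using products and stored linear maps. This proves the claim about evaluation cost. ∎

## Appendix F. Proof of Theorem 3.1

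Take the sketch of Proposition 3.9. Write $\nu=\nu_T$, and set $G=0$ outside $\Omega_T$. For heavy $z$, (S2), (S3) and Lemma 3.3(a) give $\|\mathbb P_z-(c_z^{\mathsf T}G)\nu\|_1\le2\eta$.

**Fitting.** For $m\in\{1,2\}$, define
$$\mathbb Q=\sum_zw_z\mathbb P_z^{\otimes m},\qquad G_m(\omega_1,\dots,\omega_m)=\bigotimes_iG(\omega_i),\qquad c^*=\sum_{z\text{ heavy}}w_zc_z^{\otimes m}.$$
Then $|G_m|\le1$ and $|c^*|\le B^2$. The types that are not heavy have total weight at most $k/K$. With $\alpha=2k/K$, we therefore have
$$\|\mathbb Q-(c^{*\mathsf T}G_m)\nu^{\otimes m}\|_1\le\alpha .$$

Let $\Gamma=\int G_mG_m^{\mathsf T}d\nu^{\otimes m}$, so that $|\mathbb E_{\mathbb Q}G_m-\Gamma c^*|\le\alpha$. Estimate $\mathbb E_{\mathbb Q}G_m$ from users to accuracy $\alpha$, and estimate $\Gamma$ from runs to spectral accuracy $\alpha/B^2$, with failure probability at most $1/T$. In the estimated linear system, $c^*$ has residual at most $3\alpha$. By convex optimization, find $\hat c$ with $|\hat c|\le B^2$ and residual at most $4\alpha$. Then $|\Gamma(\hat c-c^*)|\le7\alpha$, and
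$$\int\big((\hat c-c^*)^{\mathsf T}G_m\big)^2d\nu^{\otimes m}\le14B^2\alpha .$$
Consequently the measure $\hat{\mathbb Q}=(\hat c^{\mathsf T}G_m)_+\,\nu^{\otimes m}$ satisfies
$$\|\hat{\mathbb Q}-\mathbb Q\|_1\le\varepsilon_0:=5B\sqrt\alpha\le\varepsilon/1000.\tag{10}$$
Let $p^*$ be the density of the endpoints under $\mathbb Q$. By (1), $\|p^*-\mathcal M_m\|_1\le2e^{-K}$.

**Evaluator.** Given $x_1,\dots,x_m$, lift them independently to $\omega_1,\dots,\omega_m$. If all lifts lie in $\Omega_T$ and their coins from Lemma 3.3(b) all show heads, return $(\hat c^{\mathsf T}G_m)_+\prod_if_T(\omega_i)$. Otherwise return zero.

Under $\mathbb Q$, the second case has probability at most $\alpha$. By Lemma 3.3(b), the expected $L^1$ distance of this random function from $p^*$ is therefore at most $\|\hat{\mathbb Q}-\mathbb Q\|_1+2\alpha\le2\varepsilon_0$. Draw the polynomially many random numbers used by this procedure once, and fix them. By Markov's inequality, the resulting function $\hat p_m$ is within $100\varepsilon_0$ of $p^*$ with probability at least $0.98$.

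**Sampler.** Perform a run, choose a position uniformly from $[LS]$, and take the particle of generation $T$ in that position if there is one. This samples the subprobability measure $\nu/(LS)$. Do this $m$ times independently. If all $m$ particles exist, accept with probability $(\hat c^{\mathsf T}G_m)_+/B^2$.

Each trial succeeds with probability $T^{-O(1)}$. An accepted tuple has law $\hat{\mathbb Q}/\|\hat{\mathbb Q}\|_1$, which is within $2\varepsilon_0$ of $\mathbb Q$. Output its endpoints.

**Prediction.** Let $m=2$. Given $x$, add $N(0,\tau_TI)$ and lift to $\omega$. By the same rejection method, draw $\omega'$ proportionally to $(\hat c^{\mathsf T}G_2(\omega,\cdot))_+\,\nu$, and output its endpoint.

With exact conditional sampling, the law of $(\omega,\omega')$ differs from $\hat{\mathbb Q}$ only through its first marginal. By (10), it is within $2\varepsilon_0$ of $\mathbb Q$. The set of $\omega$ whose normalizing constant is below $\varepsilon_0$ has $\hat{\mathbb Q}$-mass at most $\varepsilon_0$, and hence probability at most $2\varepsilon_0$. So we may stop after $T^{O(1)}$ trials and output $0$, which changes the outcome with probability at most $3\varepsilon_0$.

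It remains to compare with the joint law that includes the original point $x$. For each type, the law of $(x,x+N(0,\tau_TI))$ is within $e^{-K}$ of the law obtained by first drawing $y_T\sim p_{z,T}$ and then setting $x=y_T+N(0,\tau_TI)$. Indeed, given the difference $\xi=y_T-x$, the two laws of $y_T$ are $N(\mu_z+\xi,\Sigma_z)$ and $p_{z,T}$, and their expected $L^1$ distance is $O(\sqrt{d\kappa\tau_T})$. Thus, up to error $e^{-K}$, the point $x$ is obtained from $\omega$ by a kernel that does not depend on the type. Applying this kernel cannot increase $\|\cdot\|_1$, so the law of $(x,\hat x')$ is within $8\varepsilon_0+3e^{-K}\le\varepsilon$ of $\mathcal M_2$.

All failure probabilities sum to less than $0.1$, and every cost is $T^{O(1)}=\mathrm{poly}(d,k,1/\varepsilon,\log\kappa)$. ∎

## References

- [AK08] B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 2008.
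- [AV94] D. Aldous, U. Vazirani. "Go with the winners" algorithms. *FOCS*, 1994.
- [BDJ+22] A. Bakshi, I. Diakonikolas, H. Jia, D. Kane, P. Kothari, S. Vempala. Robustly learning mixtures of $k$ arbitrary Gaussians. *STOC*, 2022.
- [BLR93] M. Blum, M. Luby, R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *JCSS*, 1993.
- [BRST21] J. Bruna, O. Regev, M. J. Song, Y. Tang. Continuous LWE. *STOC*, 2021.
- [CK26] S. Chen, A. Kalavasis. Learning Gaussian mixture models using PSD density fitting. arXiv:2612.38154.
- [CKS24] S. Chen, V. Kontonis, K. Shah. Learning general Gaussian mixtures with efficient score matching. Preprint, 2024.
- [CQW26] Y. Cao, H. Qi, H. Wang. Learning mixtures of linear regressions in polynomial time. arXiv:2612.50967.
- [DD26] Do Ngoc Tuan, Dao Quang Hiep. Optimal recovery from moments and polynomial-time density estimation for Gaussian location mixtures. arXiv:2611.36890.
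- [DFHT22] J. Duchi, V. Feldman, L. Hu, K. Talwar. Subspace recovery from heterogeneous data with non-isotropic noise. *NeurIPS*, 2022.
- [DK25] I. Diakonikolas, D. Kane. Implicit high-order moment tensor estimation and learning latent variable models. *FOCS*, 2025.
- [DKS17] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.
- [HWGM21] J. HaoChen, C. Wei, A. Gaidon, T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS*, 2021.
- [KKMZ23] S. Kakade, A. Krishnamurthy, G. Mahajan, C. Zhang. Learning hidden Markov models using conditional samples. *COLT*, 2023.
- [KSKO20] W. Kong, R. Somani, S. Kakade, S. Oh. Robust meta-learning for mixed linear regression with small batches. *NeurIPS*, 2020.
- [KSS+20] W. Kong, R. Somani, Z. Song, S. Kakade, S. Oh. Meta-learning for mixed linear regression. *ICML*, 2020.
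- [LL22] A. Liu, J. Li. Clustering mixtures with almost optimal separation in polynomial time. *STOC*, 2022.
- [LM25] A. Liu, A. Moitra. Model stealing for any low-rank language model. *STOC*, 2025.
- [LW86] N. Littlestone, M. Warmuth. Relating data compression and learnability. Manuscript, 1986.
- [MV10] A. Moitra, G. Valiant. Settling the polynomial learnability of mixtures of Gaussians. *FOCS*, 2010.
- [Nel73] E. Nelson. The free Markoff field. *J. Funct. Anal.*, 1973.
- [RVS20] A. Ritchie, R. Vandermeulen, C. Scott. Consistent estimation of identifiable nonparametric mixture models from grouped observations. *NeurIPS*, 2020.
- [VS19] R. Vandermeulen, C. Scott. An operator theoretic approach to nonparametric mixture models. *Ann. Statist.*, 2019.
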